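# When Can a Low Ceiling Be Certified? The Exact Limit of Reset-Free Audits for Runtime Failure Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

A good detector shows that a policy's failures are predictable. Showing that they are unpredictable has seemed to need structural assumptions or a simulator that can be reset. We prove that the policy's own sampling noise can serve instead, and we determine exactly how much it certifies. Write the policy as a mixture of policies indexed by a random seed, and let $R_\star^2$ be the largest share of outcome variance that such a seed can explain. Then no detector exceeds AUROC $1-R_\star^2/2$. Confidence bounds computed from ordinary logs, and valid in every environment, converge to this number. When prefixes do not repeat, no valid procedure does better at any sample size, even if it chooses the actions itself. The proof rests on a normal form: every finite-horizon interaction with a binary outcome can be realized as a comparison of two independent numbers, one drawn by the policy and one by the environment. As a consequence, the largest certifiable Bayes error equals the gain in success rate of the best policy within likelihood ratio 2 of the deployed one. Under deterministic transitions the true ceiling is certifiable. We also find the exact limit for monitors that choose when to raise the alarm.

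## 1 Introduction

Runtime failure detectors for robot policies score an episode while it is still running (Xu et al., 2025; Römer et al., 2025; Gu et al., 2025). Suppose the best available detector reaches AUROC 0.75 at step 50. A better detector might reach 0.95, or the outcome might simply not be decided yet. The first case calls for more work on detection, and the second calls for a different policy.

Anonymous (2026) decompose the gap between a detector and the Bayes-optimal AUROC of its observable, which they call the *ceiling*. They also prove that labelled prefixes cannot certify a low ceiling once prefixes are too varied to repeat. They therefore report fitted scores as lower *witnesses*, and defer the question of intrinsic unpredictability to re-simulation from saved states. A physical robot has no saved states.

A log holds more than a prefix and a label. It also holds the later actions, and for a stochastic policy the auditor knows the law they were drawn from. No detector can foresee these draws. If they are seen to matter, part of the outcome is unpredictable.

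This paper determines exactly what that observation is worth. The lowest ceiling that can be certified without resets is

$$\bar A=1-\tfrac12R_\star^2,$$

where $R_\star^2$ is the largest share of outcome variance explained by a *seed* of the policy (Theorem 3). The result allows arbitrary observations, actions, horizons, and history-dependent dynamics. Each seed gives an *upper witness*, whose sampling error does not depend on the horizon or the dimension.

Validity of the bound is elementary. The main work is to show that nothing better is possible when the policy and the environment take turns and react to each other. We reorganize the randomness of both sides so that success becomes a threshold event in two independent variables (Theorem 2). The policy's variable is the best witness. The environment's variable yields an alternative world that the auditor cannot rule out and in which a detector attains the bound.

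The same construction ties prediction to control: failures are certifiably unpredictable to exactly the extent that reweighting the policy could avoid them (Corollary 4).

## 2 Related work

**Limits of distribution-free certification.** Antos et al. (1999), Barber (2020), and Müller et al. (2025) show that noise is hard to distinguish from an unknown deterministic rule. Anonymous (2026, Proposition 4) prove this for AUROC. Wu & Rus (2027) find the exact limit for certifying a stopping policy; for atomless inputs it is the value of a fully clairvoyant plan. These results use no known randomization after the input. We use their random-table argument, but our table must respect the policy's sampling law at every step, and Theorem 2 supplies the extremal one.

**Positive results from extra information.** Soft labels (Ushio et al., 2026), paired responses (Johnson et al., 2024), and known noise on the detector's input (Li, 2026) all give access to irreducible error. The closest method is floodgate (Zhang & Janson, 2020). It uses the known conditional law of a covariate to bound from below the variance that the covariate explains. This already gives a valid certificate for one step, which Section 5 shows can be far from optimal. Wang (2026) uses fair bets on logged actions to certify policy improvement. To our knowledge, the exact limit for a ceiling under known randomization was not known.

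**Independent evidence and couplings.** For two independent signals about a binary state, He et al. (2021) characterize the maximally informative pairs by monotone regions of the unit square, building on Lorentz (1949). Lemma 1 is an AUROC form of that static picture. Theorem 2 shows that such a pair can be realized by two parties who alternate moves and must each keep prescribed transition laws. It thus refines the passage from behavior strategies to mixed strategies (Kuhn, 1953). For one step, our environment coupling is the comonotone coupling of potential outcomes (Aronow et al., 2014). Section 4.5 uses the split of returns into policy and environment increments (Pan & Schölkopf, 2024). Section 4.6 adapts martingale duality (Rogers, 2002; Brown et al., 2010).

## 3 Preliminaries

**Rollouts.** All spaces are standard Borel and all maps are measurable. Let $X=H_0\sim\mu$ be the complete log up to the step at which the detector is scored. For $t=1,\dots,T$, the episode continues with an action $\xi_t$ and an observation $O_t$:

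$$\xi_t\sim\pi_t(\cdot\mid H_{t-1}),\quad G_t=(H_{t-1},\xi_t),\quad O_t\sim K_t(\cdot\mid G_t),\quad H_t=(G_t,O_t).$$

Success $Y\in\{0,1\}$ is a known function of $H_T$. The policy $\pi$ is known. The *environment* $\mathcal E=(\mu,K_1,\dots,K_T)$ is unknown and arbitrary, and it absorbs any hidden physical state. Write $m=\mathbb EY\in(0,1)$ and $\sigma^2=m(1-m)$. Let $\rho=\Pr(X=X')$ be the probability that two independent prefixes coincide.

**Ranks and ceilings.** For a real variable $W$ with distribution function $F$, set $\mathrm{rk}(W)=F(W-)+\zeta\,(F(W)-F(W-))$ with a fresh uniform $\zeta$. This rank is uniform, and $W=F^{-1}(\mathrm{rk}(W))$ almost surely (Rüschendorf, 2009). For an observable $Z$ with posterior $p=\Pr(Y=1\mid Z)$ and an independent copy $p'$, the standard formulas for tie-aware AUROC are

$$\mathrm{AUROC}(s)=\tfrac12+\frac{\mathrm{Cov}(\mathrm{rk}(s(Z)),Y)}{\sigma^2},\qquad A^\star(Z):=\sup_s\mathrm{AUROC}(s)=\tfrac12+\frac{\mathbb E|p-p'|}{4\sigma^2}.\tag{1}$$

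Hidden states, atoms, and other features of the prefix are functions of $X$, so a bound on $A^\star(X)$ covers them all.

**Certificates.** A possibly randomized statistic $\Upsilon$ of $N$ rollouts is a *certificate* at level $\delta$ if $\Pr(\Upsilon\ge A^\star(X))\ge1-\delta$ in every environment.

## 4 Main results

### 4.1 Background: independent evidence caps the ceiling

For a random variable $V$, let $\theta(V)=\mathbb E[Y\mid V]$ and $R^2(V)=\mathrm{Var}(\theta(V))/\sigma^2$.

**Lemma 1 (Static bound).** *If $V$ is independent of $Z$, then $A^\star(Z)\le1-\frac12R^2(V)$. Equality holds if $Y=\mathbf 1\{V+\bar p(Z)>1\}$ for some function $\bar p$.*

Variance explained by something independent of the prefix is therefore unavailable to every detector. For an audit, that independence must hold whatever the environment is.

### 4.2 What the policy's noise can explain

**Definition (Seed).** A *seed* is a sequence of probability kernels $b_t(\cdot\mid G_t)$ on $[0,1]$, with $b_0$ uniform, such that at every history

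$$\int b_t(\cdot\mid H_{t-1},\xi)\,\pi_t(d\xi\mid H_{t-1})=b_{t-1}(\cdot\mid G_{t-1}).\tag{2}$$

Its value $V$ is drawn from $b_T(\cdot\mid G_T)$ after the episode, with fresh randomness.

Condition (2) involves only the policy. By backward induction, $b_t$ is the law of $V$ given $H_t$ in every environment, so $V$ is uniform and independent of $X$. One can picture $V$ as drawn first, with the policy then acting conditionally on it. A seed is thus a way of writing $\pi$ as a mixture of policies.

For example, take any learned critic and let $\omega_t$ be the rank of the executed action's critic value under $\pi_t(\cdot\mid H_{t-1})$. With $\Phi$ the normal distribution function, $V=\Phi(T^{-1/2}\sum_t\Phi^{-1}(\omega_t))$ is a seed. A randomized rank among finitely many resampled actions also works, so sampling access to the policy suffices.

**Definition (Script).** A *script* for $\mathcal E$ is a random element $S$, independent of $X$, together with maps $O_t=\psi_t(G_t,S)$. These maps must reproduce the kernels $K_t$ against every action rule whose own randomness is independent of $(X,S)$.

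A script fixes in advance how the environment would answer every action sequence. Define

$$R_\star^2=\sup_{\text{seeds}}R^2(V),\qquad \bar A=1-\tfrac12R_\star^2 .$$

**Theorem 2 (Threshold normal form).** *For every policy and environment there are a seed $V$, a script $S$, and a function $\bar p=\bar p(X,S)\in[0,1]$ such that $V$ is independent of $(X,S)$ and*

$$Y=\mathbf 1\{V+\bar p>1\}\quad\text{almost surely}.\tag{3}$$

*This pair attains both extrema in*

$$\max_{\text{scripts}}A^\star(X,S)\;=\;\min_{\text{seeds}}\big(1-\tfrac12R^2(V)\big)\;=\;\bar A.\tag{4}$$

However long the two sides interact, the environment's contribution to the outcome reduces to one number and the policy's to another. The proof attaches a monotone region of the unit square to each history, with one coordinate for each side. A move rearranges only the mover's coordinate and preserves membership in the region (Appendix A).

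The construction also gives a recursion for the law of $\bar p$, and hence for $\bar A$ through (1). Start from the point mass at $Y$ and work backward. At an environment move, including the draw of $X$, *mix* the successor laws. At a policy move, *average their quantile functions*.

### 4.3 What can be certified

An *upper witness* is a seed together with a forecast $\phi:[0,1]\to[0,1]$. Its loss is $L=\mathbb E(Y-\phi(V))^2$. Since $L\ge\sigma^2(1-R^2(V))$, with equality at $\phi=\theta$, Theorem 2 gives

$$A^\star(X)\le\bar A=\min_{\text{witnesses}}\Big(\tfrac12+\frac{L}{2\sigma^2}\Big).\tag{5}$$

**Theorem 3 (Exact limit of certification).**

*(i) Finite samples. Fix a witness. From $N$ rollouts compute its empirical loss $\hat L$, the success rate $\hat m$, and $\hat\sigma^2=\hat m(1-\hat m)$. With $r=\sqrt{\ln(4/\delta)/N}$, set*

$$\Upsilon=\min\Big\{1,\ \tfrac12+\tfrac12\Big(\frac{\sqrt{\hat L}+r}{(\hat\sigma-r)_+}\Big)^2\Big\}.$$

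*In every environment, with probability at least $1-\delta$,*

$$\bar A\le\Upsilon\le\tfrac12+\frac{L}{2\sigma^2}+\frac{8r}{\sigma}.$$

*(ii) Attainment. There is one sequence of certificates $\Upsilon_N$, computed from ordinary rollouts of $\pi$, such that $\Upsilon_N\to\bar A$ almost surely in every environment.*

*(iii) Optimality. Let $\Upsilon$ be any certificate based on $N$ episodes with independent prefixes. The auditor may know $\mu$ and may choose all actions after each prefix adaptively. For every environment and every $\varepsilon\in(0,1)$,*

$$\Pr(\Upsilon\ge\bar A-\varepsilon)\ \ge\ 1-\delta-\rho\Big[\binom N2+\frac1{4\varepsilon^2\sigma^4}\Big].$$

*In particular, if $\rho=0$, then $\Pr(\Upsilon\ge\bar A)\ge1-\delta$ for every $N$.*

In (i) the witness can be fitted on a separate split by any method. A poor fit weakens the bound but cannot invalidate it. When failures are rare, the error $8r/\sigma$ scales as the inverse square root of the expected number of failures. Parts (ii) and (iii) say that, when prefixes do not repeat, passive logs eventually certify everything that an experiment without resets could.

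For any detector $s$, the distance from perfect ranking now splits into three nonnegative parts:

$$1-\mathrm{AUROC}(s)=\underbrace{\tfrac12R_\star^2}_{\text{certifiably intrinsic}}+\underbrace{\bar A-A^\star(X)}_{\text{intrinsic, uncertifiable if }\rho=0}+\underbrace{A^\star(X)-\mathrm{AUROC}(s)}_{\text{recoverable}}.\tag{6}$$

The representation, projection, and estimation terms of Anonymous (2026) subdivide the last part.

### 4.4 What a better policy proves

For $C\ge1$, let $J(C)$ be the highest success rate among policies $\pi'$ that take over after the prefix and satisfy $\prod_t(d\pi'_t/d\pi_t)\le C$ on every path.

**Corollary 4 (Prediction and control).** *For all $C\ge1$, $J(C)=\mathbb E\min\{1,C\bar p\}$. With $\Lambda(\lambda)=\lambda J(1/\lambda)$ and any $C>1$,*

$$R_\star^2=\frac1{\sigma^2}\int_0^1(\Lambda'(\lambda)-m)^2\,d\lambda\ \ge\ \frac{(J(C)-m)^2}{(C-1)\,\sigma^2}.\tag{7}$$

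*Moreover, every predictor of $Y$ from $X$ errs with probability at least $J(2)-m$. Valid lower confidence bounds on the Bayes error converge to this value. If $\rho=0$, no valid lower bound exceeds it with probability above $\delta$.*

The curve of achievable policy improvements thus determines the certifiable ceiling. When prefixes do not repeat, the only way to certify that failures are unpredictable is to show that they were avoidable.

### 4.5 When the certificate reaches the true ceiling

Let $p_t=\Pr(Y=1\mid H_t)$ and $Q_t=\Pr(Y=1\mid G_t)$. The variance $\mathbb E(Y-p_0)^2$ left after the prefix is the sum of

$$\Gamma_\pi=\sum_t\mathbb E(Q_t-p_{t-1})^2\qquad\text{and}\qquad\Gamma_{\rm env}=\sum_t\mathbb E(p_t-Q_t)^2.$$

**Proposition 5 (Horizon-free comparisons).**

$$\frac{3\Gamma_\pi^2}{\sigma^2}\le R_\star^2\le\frac{\Gamma_\pi}{\sigma^2},\qquad 0\le\bar A-A^\star(X)\le\frac{\sqrt{\Gamma_{\rm env}/12}}{\sigma^2}.$$

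Hence $\bar A<1$ exactly when sampled actions change the success probability. If the next observation is determined by the log and the action, as in a deterministic simulator whose state is recorded, then $\Gamma_{\rm env}=0$. Theorem 3 then recovers the true ceiling without re-simulation.

### 4.6 When the monitor chooses its alarm time

A deployed monitor is a stopping time $\tau\in\{0,\dots,T,\infty\}$ of $(H_t)$, where $\infty$ means no alarm. An alarm at time $j$ earns a known reward $r_j(H_T)\in[0,1]$, which may price false alarms, misses, and lead time. The ceiling is now $\sup_\tau\mathbb E\,r_\tau$.

The alarm status before step $t$ is $j_t=j$ if $j<t$, and $j_t=\infty$ otherwise. A *bet* is a family of bounded functions $d_t$ of the status and $G_t$ such that $\int d_t(\cdot,h,\xi)\,\pi_t(d\xi\mid h)=0$. Define

$$\bar W=\inf_{\text{bets}}\ \mathbb E\max_j\Big(r_j-\sum_{t=1}^Td_t(j_t,G_t)\Big).$$

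**Theorem 6 (Exact limit for alarms).** *Every monitor has $\mathbb E\,r_\tau\le\bar W$. There are upper confidence bounds on $\sup_\tau\mathbb E\,r_\tau$, computed from rollouts of $\pi$ and valid in every environment, that converge almost surely to $\bar W$. If $\rho=0$, every valid bound from such rollouts is at least $\bar W$ with probability at least $1-\delta$.*

For a deterministic policy all bets vanish and $\bar W$ is the clairvoyant value, in agreement with Wu & Rus (2027).

## 5 The limit on three small interfaces

**The order of moves matters.** Let $X$ be atomless and irrelevant. Let $Y$ be the parity of two independent fair bits, one from each side. The true ceiling is $\frac12$, and the policy's raw bit is independent of $Y$. If the environment moves first, then $\Gamma_{\rm env}=0$ and $\bar A=\frac12$. If the policy moves first, then $\Gamma_\pi=0$ and $\bar A=1$. The joint law of the bits and the outcome is the same in both cases.

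**Variance certificates are not optimal.** Let one fair action bit set the success probability to $0.8$ or $0.2$, independently of $X$. Then $\Gamma_\pi=0.09$. A seed that encodes the bit attains the upper bound on $R_\star^2$ in Proposition 5, so $\bar A=0.82$. Floodgate at its best certifies $\mathbb E\,p_0(1-p_0)\ge0.09$. That inequality cannot exclude AUROC $0.9514$, which is attained by a posterior with mass $0.23$ at each endpoint and the rest uniform.

**A policy improvement bounds all detectors.** Suppose reweighting within ratio 2 raises the success rate from $0.80$ to $0.98$. By Corollary 4, every detector for the original policy at that prefix has AUROC below $0.90$ and error at least $0.18$.

## 6 Discussion, Limitations, and Conclusion

An audit of a stochastic policy can bracket the ceiling from both sides. Fitted detectors give lower witnesses, and fitted seeds give upper witnesses. When the two are close, further work on detection at that prefix has little to gain. When prefixes do not repeat, the gap between the best witnesses is exactly the middle term of (6), and closing it requires resets or further assumptions.

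**Limitations.** The log must contain everything the policy reads, and the sampling noise must be fresh. Deterministic policies, including greedy decoders, have $\bar A=1$. Theorem 3(ii) gives no uniform rate for finding a good witness. Optimality concerns the full prefix, so a coarser observable may admit a lower certificate. We report no experiments, and the size of $R_\star^2$ for current robot policies remains to be measured.

## References

Anonymous. When does an observable lose failure evidence? Exact ranking losses for runtime detection in vision–language–action policies. Under review, 2026.

A. Antos, L. Devroye, L. Györfi. Lower bounds for Bayes error estimation. *IEEE TPAMI*, 1999.

P. Aronow, D. Green, D. Lee. Sharp bounds on the variance in randomized experiments. *Annals of Statistics*, 2014.

R. F. Barber. Is distribution-free inference possible for binary regression? arXiv:2004.09477, 2020.

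D. Brown, J. Smith, P. Sun. Information relaxations and duality in stochastic dynamic programs. *Operations Research*, 2010.

Q. Gu et al. SAFE: Multitask failure detection for vision-language-action models. arXiv:2506.09937, 2025.

K. He, F. Sandomirskiy, O. Tamuz. Private private information. arXiv:2112.14356, 2021.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

D. Johnson, D. Tarlow, D. Duvenaud, C. Maddison. Experts don't cheat: Learning what you don't know by predicting pairs. *ICML*, 2024.

O. Kallenberg. *Foundations of Modern Probability*, 3rd ed. Springer, 2021.

H. Kuhn. Extensive games and the problem of information. *Contributions to the Theory of Games II*, 1953.

P. Li. Certifying remaining AUC with selective verification. arXiv:2612.01729, 2026.

G. Lorentz. A problem of plane measure. *American Journal of Mathematics*, 1949.

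M. Müller, Y. Luo, R. F. Barber. Are all models wrong? Fundamental limits in distribution-free empirical model falsification. arXiv:2502.06765, 2025.

H.-R. Pan, B. Schölkopf. Skill or luck? Return decomposition via advantage functions. *ICLR*, 2024.

L. C. G. Rogers. Monte Carlo valuation of American options. *Mathematical Finance*, 2002.

R. Römer et al. Failure prediction at runtime for generative robot policies. arXiv:2510.09459, 2025.

L. Rüschendorf. On the distributional transform, Sklar's theorem, and the empirical copula process. *Journal of Statistical Planning and Inference*, 2009.

M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 1958.

R. Ushio, T. Ishida, M. Sugiyama. Bayes-optimal BER and AUC: Estimation and evaluation of estimators. arXiv:2609.02304, 2026.

R. Wang. The certification exponent: Instance-optimal sequential certification of policy improvement from history dependent logs. arXiv:2610.24345, 2026.

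Y. Wu, V. Rus. Certifying the optimality of a stopping policy. arXiv:2612.47818, 2027.

C. Xu et al. Can we detect failures without failure data? arXiv:2503.08558, 2025.

L. Zhang, L. Janson. Floodgate: Inference for model-free variable importance. arXiv:2007.01283, 2020.

## A Proofs of Lemma 1 and Theorem 2

**Proof of Lemma 1.** The rank $\omega$ of a score $s(Z)$ is uniform and independent of $V$. Given $V$, success has probability $\theta=\theta(V)$. Among events of that probability, $\{\omega>1-\theta\}$ maximizes the integral of $\omega-\frac12$, with value $\theta(1-\theta)/2$. Thus

$$\mathrm{Cov}(\omega,Y)\le\tfrac12\mathbb E\,\theta(1-\theta)=\tfrac12\sigma^2(1-R^2(V)),$$

and (1) gives the bound. In the threshold case take $s=\bar p$. Given $V$, success is then an upper interval of $\omega$ up to a null set, so equality holds. ∎

We use two standard facts about standard Borel spaces (Kallenberg, 2021). A kernel into a product has a jointly measurable disintegration. Any kernel can be sampled by a measurable function of its argument and an independent uniform variable.

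**Lemma 7 (One move).** *Let $\kappa(dz\mid c)$ be a kernel and let $\ell(c,z,a')\in[0,1]$. Let $\bar\ell(c,\cdot)$ be the quantile function of $\ell(c,Z,A')$ when $(Z,A')\sim\kappa(\cdot\mid c)\otimes\mathrm{Unif}(0,1)$. There are kernels $\overleftarrow\kappa$ and $\overrightarrow\kappa$ such that, for every $c$,*

$$\kappa(dz\mid c)\,da'\ \overleftarrow\kappa(da\mid c,z,a')=da\ \overrightarrow\kappa(dz,da'\mid c,a),\tag{8}$$

*and $\bar\ell(c,a)=\ell(c,z,a')$ almost surely under this law.*

*Proof.* For fixed $c$, let $A=\mathrm{rk}(\ell(c,Z,A'))$. This defines $\overleftarrow\kappa$. The variable $A$ is uniform and satisfies the stated equality. Disintegrating with respect to $A$ gives $\overrightarrow\kappa$. The distribution and quantile functions involved are jointly measurable in $c$ and their argument. ∎

**Proof of Theorem 2.**

*Step 1: regions.* Call $D\subseteq(0,1)^2$ an upper set if it is closed under increasing either coordinate. We attach an upper set $D(c)$ to every partial history $c$, jointly measurably and backward in time. At a complete history it is the whole square if $Y=1$ and is empty otherwise.

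At an environment move, $c=G_t$ and $\kappa=K_t$. Apply Lemma 7 and set

$$\ell(c,o,u)=\mathrm{Leb}\{v:(u,v)\in D(c,o)\},\qquad D(c)=\{(u,v):v>1-\bar\ell(c,u)\}.$$

At a policy move, $c=H_{t-1}$ and $\kappa=\pi_t$. Exchange the roles of the coordinates:

$$\ell(c,\xi,v)=\mathrm{Leb}\{u:(u,v)\in D(c,\xi)\},\qquad D(c)=\{(u,v):u>1-\bar\ell(c,v)\}.$$

Both are upper sets because quantile functions are nondecreasing. A section of an upper set that has length $\ell$ equals $(1-\ell,1)$, possibly with its left endpoint added.

*Step 2: the script.* Let $S=(U_0,\zeta_1,\dots,\zeta_T)$ consist of independent uniforms, independent of $X$. At step $t$, use $\zeta_t$ to sample

$$(O_t,U_t)\sim\overrightarrow{K}_t(\cdot\mid G_t,U_{t-1}).$$

Then $(O_t,U_t)$ is a function of $(G_t,S)$. Take any action rule and condition on its own randomness, so that $G_t$ is a function of $H_{t-1}$. If $U_{t-1}$ is uniform given $H_{t-1}$, then (8) shows that $(O_t,U_t)\sim K_t\otimes\mathrm{Unif}$ given $G_t$. By induction, $S$ is a script, and $U_t$ is uniform given $H_t$ and the action rule's randomness.

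*Step 3: the seed.* Given $G_t$, draw $V_t$ uniformly and then draw $V_{i-1}\sim\overleftarrow\pi_i(\cdot\mid G_i,V_i)$ for $i=t,\dots,1$. Let $b_t(\cdot\mid G_t)$ be the law of $V_0$ under this backward chain. By (8), averaging over $\xi_t\sim\pi_t$ makes $V_{t-1}$ uniform. This proves (2).

To analyze this seed, generate the episode forward. Take $V_0$ uniform and independent of $(X,S)$. With fresh randomness draw

$$(\xi_t,V_t)\sim\overrightarrow\pi_t(\cdot\mid H_{t-1},V_{t-1}),$$

and let the script supply the observations. Suppose that, given $(S,H_{t-1})$, the vector $(V_{t-1},\dots,V_0)$ follows the backward chain. By (8), $\xi_t$ then has law $\pi_t$ given $(S,H_{t-1})$, and $(V_t,\dots,V_0)$ follows the backward chain given $(S,G_t)$. Since $O_t$ is a function of $(S,G_t)$, the induction continues. Therefore $(S,H_T,V_0)$ has exactly the law of a scripted rollout of $\pi$ followed by a draw $V\sim b_T(\cdot\mid G_T)$.

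*Step 4: invariance.* At the policy move of step $t$, almost surely,

$$(U_{t-1},V_{t-1})\in D(H_{t-1})\iff U_{t-1}>1-\ell(G_t,V_t)\iff(U_{t-1},V_t)\in D(G_t).$$

The first equivalence uses $\bar\ell(H_{t-1},V_{t-1})=\ell(G_t,V_t)$ from Lemma 7. The second can fail only at the endpoint of the section. That event is null, because $U_{t-1}$ is uniform given $(G_t,V_t)$ by Step 2.

At the environment move, in the same way,

$$(U_{t-1},V_t)\in D(G_t)\iff V_t>1-\ell(H_t,U_t)\iff(U_t,V_t)\in D(H_t).$$

Here the endpoint is null because $V_t$ is uniform given $(S,G_t)$ by Step 3. Chaining these equivalences gives $Y=\mathbf 1\{(U_0,V_0)\in D(X)\}$. This is (3) with $\bar p=\mathrm{Leb}\{v:(U_0,v)\in D(X)\}$. In particular, $\bar p=\Pr(Y=1\mid X,S)$.

*Step 5: duality.* For any script $S'$, the pair $(X,S')$ is the prefix of an environment in which (2) still holds. Every seed $V'$ is therefore independent of $(X,S')$. Lemma 1 gives $A^\star(X,S')\le1-\frac12R^2(V')$, and the right side does not depend on the script. By (3), the constructed pair gives equality. This proves (4). ∎

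**The recursion of Section 4.2.** Attach to $c$ the law whose quantile function is $u\mapsto\mathrm{Leb}\{v:(u,v)\in D(c)\}$. At an environment move this law is the mixture, by the definition of $\bar\ell$. At a policy move the section length is $\Pr(\ell(c,\xi,A')>1-u)$ with $A'$ uniform. For almost every $u$, this is the $\pi_t$-average of the section lengths of $D(c,\xi)$.

## B Proof of Theorem 3

**Part (i).** The mean $\hat a$ of $N$ independent $[0,1]$ variables with mean $a$ satisfies $\Pr(\mathrm{kl}(\hat a\|a)>r^2)\le2e^{-Nr^2}$ (Hoeffding, 1963). The Bernoulli divergence obeys

$$\mathrm{kl}(\hat a\|a)\ge(\sqrt{\hat a}-\sqrt a)^2+(\sqrt{1-\hat a}-\sqrt{1-a})^2 .$$

Apply these facts to $\hat L$ and $\hat m$, and note that $(x,y)\mapsto xy$ is 1-Lipschitz on the unit disk. With probability at least $1-\delta$, both $|\sqrt{\hat L}-\sqrt L|\le r$ and $|\hat\sigma-\sigma|\le r$.

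On this event, the ratio in $\Upsilon$ is at least $z:=\sqrt L/\sigma$, so $\Upsilon\ge\bar A$ by (5). Put $\eta=r/\sigma$. The upper bound is trivial if $z\ge1$ or $\eta\ge1/16$. Otherwise the ratio is at most $(z+2\eta)/(1-2\eta)\le z+5\eta$, and $\frac12(z+5\eta)^2\le\frac12z^2+8\eta$.

**Part (ii).** We build a countable family of witnesses whose losses approach the minimum in (5) in every environment.

Split $[0,1]$ into $k$ equal bins. Use forecasts that are rational and constant on bins, and seeds that are uniform within bins. Each $b_t$ is then a probability vector of length $k$.

Fix a countable generating algebra on the space of $G_t$. Let $\beta_t$ range over simple functions on this algebra whose values are rational probability vectors. These functions are countable in number, and under every law they are $L^1$-dense among functions into the simplex.

We repair $(\beta_t)$ recursively so that (2) holds exactly. Let $\bar\beta_t(h)=\int\beta_t(h,\xi)\,\pi_t(d\xi\mid h)$. Let $P_t(h)$ be the transition matrix of the standard maximal coupling from $\bar\beta_t(h)$ to $b_{t-1}$, and set $b_t=\beta_tP_t$. Then (2) holds, and

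$$\int\|b_t-\beta_t\|_1\,d\pi_t\le2\sum_i\bar\beta_t(i)\,(1-P_t(i,i))=\|\bar\beta_t-b_{t-1}\|_1 .$$

Let $b_t^*$ be the bin probabilities of the optimal seed, and set $e_t=\mathbb E\|b_t-b_t^*\|_1$. By (2) and Jensen's inequality, $\mathbb E\|\bar\beta_t-b^*_{t-1}\|_1\le\mathbb E\|\beta_t-b_t^*\|_1$. Hence

$$e_t\le e_{t-1}+2\,\mathbb E\|\beta_t-b_t^*\|_1,\qquad e_0=0.$$

First choose $k$ and a step forecast close to $\theta$ in $L^2[0,1]$. Then choose the $\beta_t$ so that $e_T$ is small. Replacing $b^*$ by $b$ changes the loss by at most $e_T$, so the family approaches the minimum.

Enumerate the family. Let $\Upsilon_N$ be the smallest of the bounds from (i) over the witnesses $i\le N$, using level $\delta2^{-i}N^{-2}$ for witness $i$. A union bound shows that $\Upsilon_N$ is a certificate. By the Borel–Cantelli lemma, almost surely all the inequalities of (i) hold for all large $N$. The radius $r$ tends to zero for each fixed $i$, so $\Upsilon_N\to\bar A$.

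**Part (iii).** Partition the prefix space into finitely many cells $c$, and set $\rho'=\sum_c\mu(c)^2$. Along refining partitions that separate points, $\rho'\downarrow\rho$.

Draw a table $\mathbf S=(S_c)$ of independent copies of the script from Theorem 2. Each value of the table defines an environment $\mathcal E_{\mathbf S}$ with prefix law $\mu$ and deterministic transitions $O_t=\psi_t(G_t,S_{c(X)})$.

*The auditor cannot detect the change.* If the $N$ prefixes lie in distinct cells, the episodes use independent scripts. The transcript then has the same conditional law as under $\mathcal E$, whatever actions the auditor chooses. Averaged over $\mathbf S$, the transcript law is therefore within $\binom N2\rho'$ of its law under $\mathcal E$ in total variation.

*The ceiling of $\mathcal E_{\mathbf S}$ is close to $\bar A$.* For almost every table, the posterior in $\mathcal E_{\mathbf S}$ is $\bar p(X,S_{c(X)})$. Its distribution function is

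$$F_{\mathbf S}(w)=\sum_c\int_c\mathbf 1\{\bar p(x,S_c)\le w\}\,\mu(dx).$$

The terms are independent and lie in $[0,\mu(c)]$. The mean of the sum is $F(w)$, the distribution function of $\bar p$. Hence $\Delta=\int_0^1|F_{\mathbf S}-F|\,dw$ satisfies $\mathbb E\Delta^2\le\rho'/4$.

Passing from $F$ to $F_{\mathbf S}$ changes $\mathbb E|p-p'|=2\int F(1-F)$ by at most $2\Delta$. It changes $m$ and $\sigma^2$ by at most $\Delta$. Suppose $\Delta\le\varepsilon\sigma^2$. Then $\mathcal E_{\mathbf S}$ has positive outcome variance, and by (1) its ceiling $A^\star_{\mathbf S}$ satisfies

$$|A^\star_{\mathbf S}-\bar A|\le\frac{2\Delta}{4\sigma^2}+\Big(A^\star_{\mathbf S}-\tfrac12\Big)\frac{\Delta}{\sigma^2}\le\varepsilon .$$

For every such table, validity gives $\Upsilon\ge\bar A-\varepsilon$ with probability at least $1-\delta$. By Markov's inequality, the other tables have probability at most $\rho'/(4\varepsilon^2\sigma^4)$. Combine this with the total variation bound and let $\rho'\downarrow\rho$. If $\rho=0$, let $\varepsilon\downarrow0$. ∎

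## C Proofs of Corollary 4 and Proposition 5

**Proof of Corollary 4.** Run a feasible $\pi'$ against the script. Given $(X,S)$, its success probability is at most $\min\{1,C\bar p\}$ by change of measure.

For attainment, let $I=(1-1/C,1]$. Give $\pi'_t$ the density $b_t(I\mid G_t)/b_{t-1}(I\mid G_{t-1})$ with respect to $\pi_t$, using density 1 once a denominator has vanished. By (2) this is a policy. The product of its densities is at most $C$ and equals $C\,b_T(I\mid G_T)$ almost surely. Its success rate is $C\Pr(Y=1,V\in I)=\mathbb E\min\{1,C\bar p\}$.

It follows that $\Lambda(\lambda)=\mathbb E\min\{\lambda,\bar p\}$. Hence $\Lambda'(\lambda)=\Pr(\bar p>\lambda)=\theta(1-\lambda)$ almost everywhere, which gives the identity in (7). The inequality is Cauchy–Schwarz applied to $\mathrm{Cov}(\theta(V),\mathbf 1_I(V))=(J(C)-m)/C$.

The Bayes error of $(X,S)$ is $\mathbb E\min\{\bar p,1-\bar p\}=J(2)-m$, and that of $X$ is no smaller. For any seed, the policy construction above with $C=2$ gives

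$$\mathbb E\big[Y\,(2\cdot\mathbf 1\{V>\tfrac12\}-1)\big]\le J(2)-m,$$

with equality for the seed of Theorem 2. The countable family of Appendix B, with $k$ even, approaches equality. Hoeffding's inequality and the same union bound give convergent lower confidence bounds. Finally, the Bayes error of $\mathcal E_{\mathbf S}$ is within $\Delta$ of $J(2)-m$, so the proof of Theorem 3(iii) gives optimality. ∎

**Proof of Proposition 5.** Use the seed and script of Theorem 2, and let $M=\sum_t(Q_t-p_{t-1})$. Each term has mean zero under $\pi_t$, so $\mathbb E[M\mid X,S]=0$. Orthogonality of martingale increments gives $\mathbb E[YM]=\mathbb EM^2=\Gamma_\pi$. Thus $\Gamma_\pi=\mathbb E[(Y-\bar p)M]$. Cauchy–Schwarz and (3) now yield

$$\Gamma_\pi\le\mathbb E(Y-\bar p)^2=\mathbb E\,\bar p(1-\bar p)=\mathrm{Cov}(\theta(V),2V-1)\le\sqrt{\sigma^2R_\star^2/3}.\tag{9}$$

This is the lower bound on $R_\star^2$.

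For the upper bound, let $B_t=\int(\theta-m)\,db_t$. This martingale starts at zero and moves only at policy steps, and $\mathbb EB_T^2\le\sigma^2R_\star^2$ by Jensen's inequality. Hence

$$\sigma^2R_\star^2=\mathbb E[YB_T]=\mathbb E[MB_T]\le\sqrt{\Gamma_\pi\,\sigma^2R_\star^2}.$$

Finally, (9) gives $\mathbb E(\bar p-p_0)^2=\mathbb E(Y-p_0)^2-\mathbb E(Y-\bar p)^2\le\Gamma_{\rm env}$. Let $\omega=\mathrm{rk}(\bar p)$. Among uniform variables, $\mathrm{rk}(p_0)$ has the largest covariance with $p_0$, by the rearrangement inequality. Therefore

$$\sigma^2(\bar A-\tfrac12)=\mathrm{Cov}(\omega,p_0)+\mathrm{Cov}(\omega,\bar p-p_0)\le\sigma^2(A^\star(X)-\tfrac12)+\sqrt{\Gamma_{\rm env}/12}.\qquad∎$$

## D Proof of Theorem 6

**Validity and attainment.** For a stopping time $\tau$, the status $\tau_t$ is a function of $H_{t-1}$. Hence $\mathbb E\,d_t(\tau_t,G_t)=0$ for every bet, and $\mathbb E\,r_\tau\le\bar W$.

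Consider the bets $d_t=\beta_t-\int\beta_t\,d\pi_t$, where $\beta_t$ is a rational simple function of the status and $G_t$ on a countable generating algebra. They are countable in number and $L^1$-dense among bets. Each defines a statistic $\max_j(r_j-\sum_td_t(j_t,G_t))$ with a known bounded range, and the means of these statistics have infimum $\bar W$. Hoeffding's inequality and the union bound of Appendix B give the convergent sequence.

**Optimality.** Let $w=(w_j(H_T))_j$ range over measurable probability vectors. These form a convex, weak-* compact subset of a finite product of $L^\infty$ spaces. We have

$$\bar W=\inf_d\max_w\ \mathbb E\sum_jw_j\Big(r_j-\sum_td_t(j_t,G_t)\Big).$$

The objective is affine and continuous in each argument. By the minimax theorem (Sion, 1958), some $w$ achieves at least $\bar W$ against every bet. Bets form a linear space, so their contribution must vanish at this $w$.

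Draw $\tau\sim w(H_T)$. Then $\mathbb E\,r_\tau\ge\bar W$, and $\mathbb E\,d_t(\tau_t,G_t)=0$ for every $t$ and every bet. The second property says that $\xi_t$ has law $\pi_t(\cdot\mid H_{t-1})$ given $(H_{t-1},\tau_t)$. Each status determines the earlier ones, so the sequence

$$(X,\tau_1),\ \xi_1,\ (O_1,\tau_2),\ \dots,\ \xi_T,\ (O_T,\tau_{T+1})$$

is a rollout of $\pi$ in an environment that also announces the alarm status. Here $\tau_{T+1}=\tau$.

Realize the kernels of this environment, including that of $\tau_1$ given $X$, with a vector $S$ of independent uniforms. Form a table $\mathbf S$ of independent copies as in Appendix B, and let $\mathcal E_{\mathbf S}$ output only the observations $O_t$. For a fixed table the status $\tau_{t+1}$ is a function of $H_t$, so the announced alarm is a stopping time in $\mathcal E_{\mathbf S}$.

The expected reward of this alarm is a sum of independent terms in $[0,\mu(c)]$. As a function of the table it has mean at least $\bar W$ and variance at most $\rho'/4$. The law of $N$ rollouts, averaged over tables, is within $\binom N2\rho'$ of the true law. Every valid bound $\Upsilon$ therefore satisfies

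$$\Pr(\Upsilon\ge\bar W-\varepsilon)\ge1-\delta-\rho'\Big[\binom N2+\frac1{4\varepsilon^2}\Big].$$

Let $\rho'\downarrow0$ and then $\varepsilon\downarrow0$. ∎
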